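# Larger programs can be easier: a minimax trichotomy for bounds defined by conditional linear programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sharp covariate-assisted bounds on a function of several potential outcomes are averages of optimal values of linear programs. These values have kinks, which the theory of conditional linear programs handles by fixing the size of the program and assuming a margin condition. We drop both restrictions. For an ordered outcome whose levels have spacing $1/L$ and probabilities at least of order $1/L$, including the continuous case $L=\infty$, we find the minimax rate for every continuous, piecewise smooth estimand and any number of treatment arms. Up to logarithms it is $n^{-1/2}$, or $n^{-1/2}+\epsilon_n^2+\epsilon_n/L$, or $\epsilon_n$, where $\epsilon_n$ is the nonparametric regression rate. The shape of the estimand decides which case applies. The middle case contains every smooth estimand that is not point identified, as well as worst-case regret relative to an oracle. There, larger programs are statistically easier, and we locate the number of levels at which root-$n$ estimation becomes possible. The unregularized primal-dual estimator attains all three rates. Our main tool bounds its duality gap by an excess quantile loss, for arbitrary distributions. It also yields Wald intervals and policy learning guarantees without margin, uniqueness or non-degeneracy conditions.

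## 1 Introduction

An experiment identifies the distribution of each potential outcome given covariates, but not their joint distribution. The spread of individual effects, the regret of a treatment rule relative to an oracle, and inequality-averse welfare can therefore only be bounded. The sharp bound solves one linear program (LP) at each covariate value and averages the results.

Ben-Michael (2025) gives de-biased estimators for such conditional LPs. Their guarantees require the program to have a fixed size. They also require margin conditions, which say that the unknown distribution rarely comes close to a kink of the value function. That paper leaves continuous outcomes and growing programs open, and anticipates that they will be harder. This raises two questions. Which bounds can be estimated at the root-$n$ rate without a margin condition? And how does the answer depend on the number of outcome levels?

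We answer both for continuous, piecewise smooth functions of the potential outcomes. Let $\epsilon_n=n^{-s/(2s+p)}$ be the regression rate for smoothness $s$ and $p$ covariates. Theorem 3 shows that, up to logarithms, only three minimax rates occur for the lower bound.

| Estimand | Minimax rate |
|---|---|
| I. Additive across arms | $n^{-1/2}$ |
| II. Not additive, with no convex crease involving two or more arms | $n^{-1/2}+\epsilon_n^2+\epsilon_n/L$ |
| III. With a convex crease involving two or more arms | $\epsilon_n$ |

For a type II estimand with a fixed number of levels, no finite smoothness permits root-$n$ estimation. With $n^{1/4}$ levels, the usual condition $s\ge p/2$ suffices. For type III, extra levels do not help. The lower bounds apply to each estimand separately. In this model, neither smoothing nor higher-order corrections can improve on the primal-dual estimator by more than a logarithmic factor.

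Section 2 sets up the program and defines the three types. Section 3.1 bounds the bias of the primal-dual estimator by an excess quantile loss, with a constant free of the number of levels, and derives confidence intervals. Section 3.2 gives the minimax theorem, and Section 4 treats policy learning. Proofs are in the Appendix.

**Related literature.** Margin conditions underlie inference for optimal treatment values and aggregated intersection bounds (Luedtke and van der Laan, 2016; Levis et al., 2023; Semenova, 2023). They remain in smoothing methods that allow exact ties (Whitehouse et al., 2026) and in the theory of finite conditional LPs (Ben-Michael, 2025; Khandamiryan and Semenova, 2026).

A second literature uses optimal transport. The closest work is Ji, Lei and Spector (2026), who study the same dual estimator with two arms. They prove its validity by weak duality. They also prove tightness under margin conditions, using the algebraic form of the dual solutions when outcomes are continuous. Lin et al. (2025) give rates for a plugin estimator with Lipschitz costs. Balakrishnan et al. (2023) and Lin et al. (2026) obtain normal limits for quadratic costs. The estimator we analyze is thus not new. To our knowledge, the quantile-loss inequality, the dependence on $L$, and the classification of estimands with matching lower bounds are.

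Our proofs borrow from two further sources. Transport potentials are known to inherit semiconcavity from the cost (Gangbo and McCann, 1996). Their stability has been studied for two marginals by Delalande and Mérigot (2023) and Manole et al. (2024), and Ford (2026) shows that they are nearly unique when a support is nearly connected. Our lower bounds use the moment-matching method of Lepski, Nemirovski and Spokoiny (1999) and Cai and Low (2011). The new step there is a family of outcome distributions along which even a smooth estimand has a value that polynomials approximate poorly.

## 2 Conditional linear programs with many outcome levels

### 2.1 The program and its dual

We observe iid copies of $O=(X,D,Y)$, with treatment $D\in\{0,\dots,M-1\}$ and outcome $Y=Y(D)$ in a known closed set $\mathcal Y\subseteq[0,1]$. This set may be a grid or the whole interval.

**Assumption 1 (Design).** The potential outcomes are independent of $D$ given $X$, and $e_d(x)\equiv P(D=d\mid X=x)\ge e_{\min}>0$.

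Let $\mu_d(x)$ be the law of $Y$ given $X=x$ and $D=d$, with distribution function $F_d(\cdot\mid x)$. We write $\mu f$ for $\int f\,d\mu$. The estimand is $\theta=\mathbb E[c(Y(0),\dots,Y(M-1))]$ for a known Lipschitz function $c$ on $[0,1]^M$. Its sharp lower bound is

$$
\underline\theta=\mathbb E[v(\boldsymbol\mu(X))],\qquad v(\boldsymbol\mu)=\min\{\gamma c:\ \gamma\text{ has marginals }\mu_0,\dots,\mu_{M-1}\}.\tag{1}
$$

Upper bounds follow by applying this to $-c$. When $\mathcal Y$ is finite, (1) is the conditional LP of Ben-Michael (2025, Example A.1), with $|\mathcal Y|^M$ variables.

A tuple of functions $\boldsymbol\lambda$ is dual feasible if $\sum_d\lambda_d(y_d)\le c(\boldsymbol y)$ on $\mathcal Y^M$. We call it *conjugate* if, for every $d$ and $y\in[0,1]$,

$$
\lambda_d(y)=\min_{\boldsymbol y_{-d}\in\mathcal Y^{M-1}}\Big\{c(y,\boldsymbol y_{-d})-\sum_{j\ne d}\lambda_j(y_j)\Big\}.\tag{2}
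$$

Applying the update (2) once to each arm in turn makes a feasible tuple conjugate without lowering any component. By Kantorovich duality (Kellerer, 1984), $v(\boldsymbol\mu)$ is the supremum of $\sum_d\mu_d\lambda_d$ over conjugate tuples. Up to constants summing to zero these tuples form a compact set, so maximizers exist and can be chosen measurably.

A *dual solution* will mean any conjugate maximizer. If $\mathcal Y$ is finite and every level has positive probability, complementary slackness shows that the output of any exact LP solver already satisfies (2) on $\mathcal Y$.

The following condition describes the number of levels.

**Assumption 2 (Resolution $L$).** There are $a>0$, $L\in[1,\infty]$ and closed intervals $I_d\subseteq[0,1]$, possibly unknown or degenerate, such that each $\mu_d(x)$ is supported in $I_d$ and gives every interval $I'\subseteq I_d$ probability at least $a(|I'|-1/L)$.

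This holds on the grid $\{0,1/L,\dots,1\}$ if every level has probability at least $a/L$. It holds with $L=\infty$ if the continuous part of the law has density at least $a$ on $I_d$, whatever atoms are present. For $L=1$ it is vacuous.

Unlike a margin condition, Assumption 2 says nothing about how the arms compare with one another. The program may be degenerate, or arbitrarily close to degenerate, at every covariate value.

### 2.2 Three types of estimand

Call $c$ *additive* if $c(\boldsymbol y)=\sum_d g_d(y_d)$. Call it *essentially concave* if it is the sum of a concave function and a Lipschitz additive function. Every $C^2$ function is essentially concave, and so is every minimum of finitely many $C^2$ functions: subtract a large multiple of $\sum_d y_d^2$.

Call $c$ *piecewise smooth* if it is continuous and finitely many hyperplanes cut the cube into cells, on each of which $c$ agrees with a function in $C^2(\mathbb R^M)$. A *regular point* is an interior point of the cube lying on exactly one of the hyperplanes. If $\boldsymbol u$ is a unit normal to that hyperplane, the slope of $c$ jumps there by

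$$
j(\boldsymbol y)=\lim_{t\downarrow0}\frac{c(\boldsymbol y+t\boldsymbol u)+c(\boldsymbol y-t\boldsymbol u)-2c(\boldsymbol y)}{t}.
$$

The hyperplane is *oblique* if $\boldsymbol u$ has at least two nonzero coordinates. We say that $c$ has a *valley* if $j>0$ at some regular point of an oblique hyperplane. A piecewise smooth estimand is then of one of three types.

- **Type I:** $c$ is additive. An example is the average treatment effect.
- **Type II:** $c$ is not additive and has no valley. Examples are all non-additive $C^2$ functions, such as $\pm(y_1-y_0)^2$, along with $\min_d y_d$ and $-\max_d y_d$.
- **Type III:** $c$ has a valley. Examples are $|y_1-y_0|$ and $\max_d y_d$.

The two ends of an identified set can have different types. For regret relative to an oracle, the upper bound, which is the one used for decisions, is of type II.

Throughout, $\Lambda$ bounds $|c|$ and the Lipschitz constant of $c$ in each coordinate. For essentially concave $c$, it also bounds the corresponding Lipschitz constants of the concave part. By (2), conjugate functions are $\Lambda$-Lipschitz. Integration by parts and duality then give

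$$
|(\hat\mu_d-\mu_d)\lambda_d|\le\Lambda\|\hat F_d-F_d\|_\infty,\qquad |v(\hat{\boldsymbol\mu})-v(\boldsymbol\mu)|\le\Lambda\sum_d\|\hat F_d-F_d\|_\infty.\tag{3}
$$

## 3 Estimation

### 3.1 De-biased estimation and quantile loss

**Assumption 3 (Nuisance estimates).** The estimates $\hat e_d\ge e_{\min}$ and $\hat\mu_d$ come from an independent sample. Each $\hat\mu_d(x)$ is a probability measure on $\mathcal Y\cap I_d$.

The support requirement is automatic for methods that reweight the outcomes observed in arm $d$. We measure errors by

$$
\delta(x)=\max_d\|\hat F_d(\cdot\mid x)-F_d(\cdot\mid x)\|_\infty,\qquad \delta_n=\|\delta\|_2,\qquad \zeta_n=\max_d\|\hat e_d-e_d\|_2,
$$

where $\|\cdot\|_2$ is the $L^2(P)$ norm.

**De-biased estimator.** Let $\hat{\boldsymbol\lambda}(\cdot\,;x)$ be any dual solution for $\hat{\boldsymbol\mu}(x)$. The primal-dual estimator is

$$
\hat\theta=\frac1n\sum_{i=1}^n\hat\psi(O_i),\qquad \hat\psi(O)=v(\hat{\boldsymbol\mu}(X))+\frac{\hat\lambda_D(Y;X)-\hat\mu_D(X)\hat\lambda_D(\cdot\,;X)}{\hat e_D(X)}.\tag{4}
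$$

Define the *duality gap* $\mathrm{Gap}=v(\boldsymbol\mu)-\sum_d\mu_d\hat\lambda_d\ge0$. Conditionally on the training sample, and suppressing the argument $X$,

$$
\mathbb E[\hat\psi\mid X]-v(\boldsymbol\mu)=-\mathrm{Gap}+\sum_d\Big(\frac{e_d}{\hat e_d}-1\Big)(\mu_d-\hat\mu_d)\hat\lambda_d.\tag{5}
$$

The last term is the familiar product of errors. For the gap, (3) gives only the first-order bound $2M\Lambda\,\delta(X)$. Margin conditions are normally used to improve on this bound.

**Quantile loss.** For $Y\sim\mu$, let $R_\tau(t)=\mathbb E[\tau(Y-t)_++(1-\tau)(t-Y)_+]$ be the quantile loss of $t$ at level $\tau$. Its excess over the minimum is

$$
R_\tau(t)-\min R_\tau=\int_t^1(\tau-F(y))_+\,dy+\int_0^t(F(y)-\tau)_+\,dy.\tag{6}
$$

Let $\mathcal E(\hat\mu,\mu)$ be the supremum of (6) over $t\in[0,1]$ and $\tau\in[\hat F(t-),\hat F(t)]$. This is the largest excess loss incurred by a quantile of $\hat\mu$ when the truth is $\mu$.

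**Theorem 1.** *Let $c$ be essentially concave. Let $\boldsymbol\mu$ and $\hat{\boldsymbol\mu}$ be arbitrary tuples of probability measures on $\mathcal Y$, and let $\hat{\boldsymbol\lambda}$ be any dual solution for $\hat{\boldsymbol\mu}$. Then*

$$
0\le v(\boldsymbol\mu)-\sum_d\mu_d\hat\lambda_d\le4\Lambda\sum_d\mathcal E(\hat\mu_d,\mu_d).
$$

The bound needs no closed form for the solution, and its constant does not involve the number of levels. The loss on the right cannot be replaced by one of smaller order. To see this, take $\mathcal Y=[0,1]$ and $c=-y_0y_1$, and let $\mu_0=\hat\mu_0$ be Bernoulli$(1-\tau)$. If $t$ is a $\tau$-quantile of $\hat\mu_1$, then $\hat\lambda_0(y)=-ty$ and $\hat\lambda_1(y)=-(y-t)_+$ form a dual solution whose gap equals (6). This example is the expected shortfall formula of Rockafellar and Uryasev (2000). Theorem 1 says that every essentially concave program is at least as regular as expected shortfall.

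**Lemma 1.** *Suppose $\mu$ satisfies Assumption 2 on an interval $I$ and $\hat\mu(I)=1$. With $\delta=\|\hat F-F\|_\infty$,*

$$
\mathcal E(\hat\mu,\mu)\le\frac{\delta^2}{2a}+\frac{\delta}{L}.
$$

The first-order part of the bias therefore carries a factor $1/L$.

**Convergence rate and inference.** Let $\psi$ be the function in (4) computed from the true nuisance functions and any measurable choice of true dual solutions. It has mean $\underline\theta$.

**Theorem 2.** *Let $c$ be essentially concave and let Assumptions 1–3 hold. Then $\hat\theta=n^{-1}\sum_i\psi(O_i)+\mathrm{Rem}$, where, conditionally on the training sample,*

$$
(\mathbb E\,\mathrm{Rem}^2)^{1/2}\le C\Big(\delta_n^2+\frac{\delta_n}{L}+\delta_n\zeta_n+\sqrt{\frac{\delta_n+\zeta_n+1/L}{n}}\Big).
$$

*The constant $C$ depends only on $M$, $\Lambda$, $a$ and $e_{\min}$.*

**Corollary 1.** *Consider any sequence of distributions satisfying the conditions of Theorem 2 with fixed $M,\Lambda,a,e_{\min}$. Suppose $L\to\infty$ or $L=\infty$, and $\mathrm{Var}(\psi)$ is bounded away from zero. Suppose also that $\zeta_n=o_p(1)$ and $\delta_n^2+\delta_n/L+\delta_n\zeta_n=o_p(n^{-1/2})$. If $\hat V$ is the sample variance of the $\hat\psi(O_i)$, then*

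$$
\sqrt{n/\hat V}\,(\hat\theta-\underline\theta)\Rightarrow N(0,1).
$$

*The same holds under cross-fitting with a fixed number of folds.*

With nuisance errors of order $o_p(n^{-1/4})$, any $L\ge n^{1/4}$ is enough, and there is no upper limit on $L$. The dual solutions may be non-unique at every covariate value. A continuous outcome can be handled with finite programs by rounding it up to a grid of spacing $1/n$. This moves $\underline\theta$ by at most $M\Lambda/n$ and replaces $1/L$ by $1/L+1/n$.

### 3.2 Minimax rates

We next show that neither $\delta_n^2$ nor $\delta_n/L$ can be removed by a different estimator. Fix known propensity scores satisfying Assumption 1, and constants $s,a>0$ and $B\ge1$. Let $\mathcal P_L$ be the set of distributions of $O$, with $\mathcal Y=[0,1]$, such that:

1. $X$ has a density on $[0,1]^p$ with values in $[1/B,B]$.
2. Assumption 2 holds with constants $a$ and $L$.
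3. For all $d$ and $y$, the map $x\mapsto F_d(y\mid x)$ is $s$-Hölder with constant $B$. That is, its derivatives of order $\lceil s\rceil-1$ are Hölder continuous with exponent $s-\lceil s\rceil+1$ and constant $B$.

Let $\mathcal R_n(c,L)=\inf_{\tilde\theta}\sup_{P\in\mathcal P_L}\mathbb E_P|\tilde\theta-\underline\theta(P)|$, where the infimum is over all estimators based on $n$ observations.

**Theorem 3 (Trichotomy).** *Let $c$ be piecewise smooth and not constant. Put $\epsilon_n=n^{-s/(2s+p)}$ and*

$$
\rho_n=\begin{cases}n^{-1/2}&\text{for type I},\\ n^{-1/2}+\epsilon_n^2+\epsilon_n/L&\text{for type II},\\ \epsilon_n&\text{for type III}.\end{cases}
$$

*There are constants $C$ and $n_0$, not depending on $L$, such that for all $n\ge n_0$ and all $L\in\{1,2,\dots,\infty\}$,*

$$
\frac{\rho_n}{C(\log n)^3}\le\mathcal R_n(c,L)\le C\rho_n.
$$

*The estimator (4), with a piecewise polynomial estimate of the $F_d$, attains the upper bound. Both bounds remain true if the outcome in each arm is restricted to at most $L+1$ values.*

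The estimator does not need to know the type of $c$, nor $a$, $L$ or the intervals $I_d$. Comparing exponents gives the exact threshold for the parametric rate.

**Corollary 2.** *Let $L=\lceil n^\gamma\rceil$ with $\gamma\ge0$. For a type II estimand, $\mathcal R_n(c,L)=O(n^{-1/2})$ if and only if*

$$
s\ge\frac p2\qquad\text{and}\qquad\gamma\ge\frac{p}{4s+2p}.
$$

*For a type III estimand, this rate is unattainable for every $s$ and $\gamma$.*

Covariate smoothness and outcome resolution are thus partial substitutes. The proof also gives the type III lower bound, for every $L$, for the discontinuous estimand $P(Y(1)<Y(0))$; see the end of the proof of Theorem 3.

## 4 Decision making without a margin condition

Let a policy $\pi$ assign treatment probability $\pi(x)\in[0,1]$, and let the objective be $c_q$ when that probability is $q$. Write $\underline\theta(\pi)$ for the bound (1) with objective $c_{\pi(X)}$. The leading example is the negative regret of Ben-Michael (2025),

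$$
c_q(y_0,y_1)=W\big((1-q)u(y_0)+qu(y_1)\big)-\max\{W(u(y_0)),W(u(y_1))\},
$$

where $W$ is a power-law welfare function. If the utility $u$ is positive and $C^2$, then $c_q$ is a minimum of two $C^2$ functions. It is therefore essentially concave, uniformly in $q$.

Let $\hat\psi_q$ be the function in (4) for the objective $c_q$, and let $\pi_n=\lfloor n\pi\rfloor/n$. Choose $\hat\pi$ to maximize $n^{-1}\sum_i\hat\psi_{\pi_n(X_i)}(O_i)$ over a class $\Pi$, which we take to be countable to avoid measurability issues.

**Theorem 4.** *Let Assumptions 1–3 hold. Suppose the $c_q$ are essentially concave with a common constant $\Lambda$, and $\|c_q-c_{q'}\|_\infty\le\Lambda|q-q'|$. Suppose the sets $\{(x,q):\pi(x)\ge q\}$, $\pi\in\Pi$, have VC dimension at most $V$, where $V\ge1$. Then for $n\ge2$, conditionally on the training sample,*

$$
\sup_{\pi\in\Pi}\underline\theta(\pi)-\mathbb E[\underline\theta(\hat\pi)]\le C\Big(\sqrt{\frac{V\log n}{n}}+\delta_n^2+\frac{\delta_n}{L}+\delta_n\zeta_n\Big),
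$$

*where $C$ depends only on $M$, $\Lambda$, $a$ and $e_{\min}$.*

The corresponding result of Ben-Michael (2025, Section 4.1) assumes a margin condition for every policy in $\Pi$ and non-degenerate estimated solutions. Theorem 4 needs neither.

## 5 Discussion

For bounds on piecewise smooth functions of the potential outcomes, the need for a margin condition is determined by the shape of the estimand, the resolution of the outcome and the smoothness in the covariates. For type II estimands, collapsing an outcome into a few categories to obtain a small program can create the irregularity that margin conditions are then needed to exclude.

Several questions remain. We have not determined the logarithmic factors in Theorem 3. The lower bound $\epsilon_n^2$ uses outcome laws that are rough in $y$, and faster rates may be possible with smooth outcome densities. We have not classified discontinuous estimands, vector outcomes or instrumental variable models. Finally, our objective is known. Kinks in an unknown objective need not shrink with $L$: with uniform marginals and $c=\beta y_0y_1$, the value has a kink of constant size at $\beta=0$.

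## A Additional results and proofs

Constants implied by $\lesssim$ and $\asymp$ never depend on $n$, $L$, or the integer $N$ introduced below.

### A.1 Auxiliary lemmas

A *slice* of $c$ is obtained by choosing two arms, fixing the other coordinates, and substituting $\chi_0(z_0)$ and $\chi_1(z_1)$ for the two chosen coordinates. Here $\chi_0,\chi_1:[0,1]\to[0,1]$ are non-constant affine maps, possibly decreasing. The result is a function $\tilde c$ on $[0,1]^2$.

**Lemma A.1.** *Let $c$ be piecewise smooth.*

*(i) If $c$ has no valley, it is essentially concave.*

*(ii) If $c$ is of type II, it has a slice of the form*

$$
\tilde c(z_0,z_1)=g_0(z_0)+g_1(z_1)-\omega([z_0,1]\times[z_1,1]),
$$

*where $\omega$ is a nonzero finite positive measure that charges no horizontal or vertical line.*

*(iii) If $c$ is of type III, it has a slice $\tilde c=g_0(z_0)+g_1(z_1)+r(z_0,z_1)$ with $r(z,z)=0$ and $r(z_0,z_1)\ge b|z_1-z_0|$ for some $b>0$.*

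*In (ii) and (iii), the ranges of $\chi_0$ and $\chi_1$ can be taken arbitrarily short.*

*Proof.* Adjacent pieces agree on their common face, so their tangential derivatives agree. At a regular point the gradient therefore jumps by $j\boldsymbol u$.

(i) Subtract from $c$ a large multiple of $\sum_dy_d^2+\sum_H\mathrm{dist}(\boldsymbol y,H)$, where $H$ ranges over the non-oblique hyperplanes. This function is additive and Lipschitz. The difference has a negative semidefinite Hessian in every cell and a nonpositive slope jump at every regular point. It is thus concave along each segment in the open cube that meets the hyperplanes only transversally and at regular points. Such segments are dense, and continuity gives concavity.

(ii) Integration by parts on each cell shows that, for $d\ne d'$, the distributional derivative $\partial_d\partial_{d'}c$ is a measure. Inside the cells its density is the pointwise mixed derivative. On each hyperplane it has surface density $ju_du_{d'}$. If all these measures vanished, every mixed second difference of $c$ would vanish and $c$ would be additive. So one of two cases occurs:

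- Some pointwise mixed derivative $\partial_d\partial_{d'}c$ is nonzero at a point inside a cell.
- All pointwise mixed derivatives vanish, and $ju_du_{d'}\ne0$ at some regular point.

In either case, restrict $c$ to a small rectangle around that point in the $(d,d')$ coordinates. By the same formula in two dimensions, the mixed derivative of the restriction is a nonzero measure of one sign. It has either a density on the rectangle or a density on an oblique segment. After reflecting one coordinate if necessary, $\omega=-\partial_0\partial_1\tilde c$ is positive. The continuous function $\tilde c+\omega([z_0,1]\times[z_1,1])$ has zero mixed derivative and is therefore additive.

(iii) Take a valley point and two arms with $u_du_{d'}\ne0$. Choose a slice centered at this point in which the crease is the diagonal. The derivative $\partial_1\tilde c$ jumps upward across the diagonal. On a small enough slice there are therefore $b_0\in\mathbb R$ and $b>0$ such that $\partial_1\tilde c\ge b_0+b$ when $z_1>z_0$ and $\partial_1\tilde c\le b_0-b$ when $z_1<z_0$. Take $r=\tilde c(z_0,z_1)-\tilde c(z_0,z_0)-b_0(z_1-z_0)$. ∎

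**A family of hard marginals.** For an integer $N\ge1$, put $\ell=1/(5N)$. For $z\in[0,1)$ define

$$
G_\infty(z)=\frac25+\ell\Big(\frac78\lfloor Nz\rfloor+\frac18Nz\Big),\qquad G_L(z)=G_\infty(\lfloor Lz\rfloor/L)\quad(L<\infty).
$$

These nondecreasing functions take values in $[2/5,3/5)$ and in the set $2/5+\ell\mathbb Z+[0,\ell/8]$. For $|t|\le3/10$, let $\nu_t$ be the law on $[0,1]$ whose distribution function equals $G_L+t$ on $[0,1)$. Changing $t$ only moves mass between the endpoints, each of which has mass at least $1/10$.

For $L=\infty$, the continuous part of $\nu_t$ has density $1/40$. For finite $L$, the law is supported on $\{0,1/L,\dots,1\}$ and each of these points has mass at least $1/(40L)$. In both cases an interval $I'\subseteq[0,1]$ has mass at least $(|I'|-1/L)/40$. An affine image of $\nu_t$ on an interval of length at most $\min\{1,1/(40a)\}$ therefore satisfies Assumption 2.

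For $c$ of type II or III, fix a slice from Lemma A.1 with ranges this short. Let $\boldsymbol\mu^t$ give the first chosen arm the image of $\nu_0$ under $\chi_0$, the second the image of $\nu_t$ under $\chi_1$, and the other arms point masses at their fixed values. Set

$$
\Psi(t)=v(\boldsymbol\mu^t),\qquad S(t)=\Psi(t+\ell/4)+\Psi(t-\ell/4)-2\Psi(t).
$$

By duality and (3), $\Psi$ is convex and $\Lambda$-Lipschitz. The next lemma shows that its second difference drops by a constant factor over a distance of order $\ell$.

**Lemma A.2.** *There is a constant $A\ge1$ with the following property. For all sufficiently large $N$ and all $L$, there are $t_0,t_1$ and $S_0>0$ with $|t_0|\le1/5$ and $|t_1-t_0|\le A\ell$ such that*

$$
0\le S\le AS_0\ \text{ wherever }S\text{ is defined},\qquad S(t_0)\ge S_0,\qquad S(t_1)\le S_0/2.
$$

*Moreover, $S_0\gtrsim\ell(\ell+1/L)$ for type II and $S_0\gtrsim\ell$ for type III.*

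*Proof.* **Type II.** Under a coupling $(Z_0,Z_1)$, the non-additive part of $\tilde c$ has mean $-\int P(Z_0\le z_0,Z_1\le z_1)\,d\omega$. The comonotone coupling maximizes this probability at every point, where it equals $\min\{G_L(z_0),G_L(z_1)+t\}$ (Cambanis et al., 1976). With $\Delta(z)=G_L(z_0)-G_L(z_1)$, it follows that $\Psi(t)$ is an affine function plus $\frac12\int|\Delta-t|\,d\omega$. Hence

$$
S(t)=\int\big(\ell/4-|\Delta-t|\big)_+\,d\omega.
$$

The values of $\Delta$ lie in the intervals $[i\ell-\ell/8,\,i\ell+\ell/8]$ with $|i|<N$. For finite $L$, the index has the form $i=\lfloor Nm/L\rfloor-\lfloor Nm'/L\rfloor$ with $0\le m,m'<L$. This takes at most two values for each value of $m-m'$. So at most $4\min\{N,L\}$ of the intervals are used.

Let $t_0$ be the center of the interval to which the image of $\omega$ under $\Delta$ gives the largest mass, and call that mass $w$. Then $w\gtrsim\ell+1/L$. Put $S_0=\ell w/8$, so that $S(t_0)\ge S_0$. A window of radius $\ell/4$ meets at most one interval, so $S\le2S_0$. The window around $t_1=t_0+\ell/2$ meets none, so $S(t_1)=0$. We may take $A=2$.

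**Type III.** Here $\Psi(t)$ is an affine function plus the minimum of $\mathbb E\,r(Z_0,Z_1)$ over couplings. This minimum is zero at $t=0$. It is at least $b|t|$, because the means of $\nu_0$ and $\nu_t$ differ by $|t|$. Take $t_0=0$ and $S_0=b\ell/2$, so that $S(0)\ge S_0$.

Let $A=\lceil2\Lambda/b\rceil$. The Lipschitz bound gives $S\le\Lambda\ell/2\le AS_0$. The sum $\sum_{i=1}^AS(i\ell/4)$ telescopes and is also at most $\Lambda\ell/2$. One of its terms is therefore at most $S_0/2$, which gives $t_1$. ∎

**Lemma A.3.** *There are estimates $\hat\mu_d(x)$, computed from $n$ observations, and events $\Omega_x$ such that, uniformly over $x$ and $\mathcal P_L$,*

$$
P(\Omega_x^c)\lesssim\epsilon_n^2,\qquad \mathbb E[\delta(x)^2]\lesssim\epsilon_n^2.
$$

*On $\Omega_x$, each $\hat\mu_d(x)$ is supported in $I_d$.*

*Proof.* Partition $[0,1]^p$ into cubes of side $h=1/\lceil n^{1/(2s+p)}\rceil$. Fix an arm and the cube containing $x$. Sums below run over the $n'$ observations in this arm and cube. Let $\boldsymbol r$ be the vector of monomials of degree less than $s$ in the rescaled cube, and put $\hat\Sigma=(nh^p)^{-1}\sum_i\boldsymbol r(X_i)\boldsymbol r(X_i)^\top$.

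The smallest eigenvalue of $\mathbb E\hat\Sigma$ is at least a constant $\sigma_0>0$, and the entries of $\hat\Sigma$ have variance $O(1/(nh^p))=O(\epsilon_n^2)$. Let $\Omega_x$ be the event that the smallest eigenvalue of $\hat\Sigma$ is at least $\sigma_0/2$ for every arm. Chebyshev's inequality gives $P(\Omega_x^c)\lesssim\epsilon_n^2$. Off this event use any fixed law.

On $\Omega_x$, put $w_i=(nh^p)^{-1}\boldsymbol r(x)^\top\hat\Sigma^{-1}\boldsymbol r(X_i)$ and $\tilde F(y)=\sum_iw_i\mathbf 1\{Y_i\le y\}$. The weights reproduce polynomials of degree less than $s$, and $|w_i|\lesssim1/(nh^p)$. Given the covariates and treatments, Taylor's theorem bounds the bias of $\tilde F(y)$ by a constant times $h^sn'/(nh^p)$, uniformly in $y$.

For the centered part, symmetrize, sort the $Y_i$, and apply Doob's inequality to the partial sums. This bounds the expected squared supremum over $y$ by $16\sum_iw_i^2$. Averaging over the binomial count $n'$ gives a mean squared uniform error of order $h^{2s}+1/(nh^p)\asymp\epsilon_n^2$.

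Finally, replace $\tilde F$ by its running maximum, truncated to $[0,1]$. This does not increase the uniform error. Because the weights sum to one, the result is a distribution function supported on observed outcomes from that arm. ∎

### A.2 Proofs of results in the main text

**Proof of Theorem 1.** The lower bound is weak duality. Subtracting $\sum_dg_d$ from $c$ and $g_d$ from $\hat\lambda_d$ preserves conjugacy, optimality and the gap. We may therefore assume that $c$ is concave.

By (2), each $\hat\lambda_d$ is then concave and $\Lambda$-Lipschitz. Extend it to $\mathbb R$ with slope $\Lambda$ to the left of $0$ and slope $-\Lambda$ to the right of $1$. Then $\kappa_d=-\hat\lambda_d''$ is a positive measure on $[0,1]$ with mass $2\Lambda$.

Take $\hat{\boldsymbol y}\in\mathcal Y^M$ with $c(\hat{\boldsymbol y})=\sum_d\hat\lambda_d(\hat y_d)$. Let $\boldsymbol\xi\in[-\Lambda,\Lambda]^M$ be a supergradient of $c$ there; at a boundary point, take a limit of interior supergradients. By (2),

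$$
\hat\lambda_d(y)\le c(y,\hat{\boldsymbol y}_{-d})-\sum_{j\ne d}\hat\lambda_j(\hat y_j)\le\hat\lambda_d(\hat y_d)+\xi_d(y-\hat y_d).
$$

So $\xi_d$ lies between the one-sided derivatives of the extended $\hat\lambda_d$ at $\hat y_d$. Define

$$
k_t(\hat y,y)=(y-t)_+\mathbf 1\{\hat y\le t\}+(t-y)_+\mathbf 1\{\hat y\ge t\}.
$$

Concavity of $c$, followed by Taylor's formula with integral remainder, gives for every $\boldsymbol y$

$$
c(\boldsymbol y)-\sum_d\hat\lambda_d(y_d)\le\sum_d\big\{\hat\lambda_d(\hat y_d)+\xi_d(y_d-\hat y_d)-\hat\lambda_d(y_d)\big\}\le\sum_d\int k_t(\hat y_d,y_d)\,\kappa_d(dt).\tag{7}
$$

Now draw $\hat{\boldsymbol Y}$ from an optimal coupling of $\hat{\boldsymbol\mu}$. By complementary slackness, $c(\hat{\boldsymbol Y})=\sum_d\hat\lambda_d(\hat Y_d)$ almost surely. Randomizing at atoms, write $\hat Y_d=\hat F_d^{-1}(U_d)$ with each $U_d$ uniform, and set $Y_d=F_d^{-1}(U_d)$. Then $\boldsymbol Y$ is a coupling of $\boldsymbol\mu$, so $v(\boldsymbol\mu)\le\mathbb E\,c(\boldsymbol Y)$. Moreover,

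$$
\begin{aligned}
\mathbb E\,k_t(\hat Y_d,Y_d)&=\int_t^1P(Y_d>y,\hat Y_d\le t)\,dy+\int_0^tP(Y_d\le y,\hat Y_d\ge t)\,dy\\
&=\int_t^1(\hat F_d(t)-F_d(y))_+\,dy+\int_0^t(F_d(y)-\hat F_d(t-))_+\,dy.
\end{aligned}
$$

By (6), each of the last two integrals is at most $\mathcal E(\hat\mu_d,\mu_d)$. Taking expectations in (7) finishes the proof. ∎

**Proof of Lemma 1.** Since $F$ is monotone, at most one integral in (6) is nonzero. The first integrand vanishes unless $\hat F(t)>0$ and $F(y)<1$, which forces $[t,y]\subseteq I$. In that case

$$
\tau-F(y)\le\delta-\mu((t,y])\le\delta-a(y-t-1/L)_+.
$$

The positive part of the right side integrates to at most $\delta/L+\delta^2/(2a)$. The second integral is handled in the same way, using $F(y)-\tau\le\delta-\mu((y,t))$. ∎

**Proof of Theorem 2.** Theorem 1 and Lemma 1 give $\mathrm{Gap}(x)\lesssim\delta(x)^2+\delta(x)/L$. By (3), (5) and Cauchy–Schwarz,

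$$
|\mathbb E\hat\psi-\underline\theta|\lesssim\delta_n^2+\delta_n/L+\delta_n\zeta_n.\tag{8}
$$

We next show that the estimated dual solution is close to the true one, $\boldsymbol\lambda^*$. Fix $x$ and $d$. Let $f$ be $\hat\lambda_d-\lambda_d^*$ centered under $\mu_d$, and let $\sigma=\mathrm{sign}(f)$. For $0<t\le1/4$, form $\boldsymbol\mu'$ by replacing $\mu_d$ with

$$
\mu_d'=\{1+t(\sigma-\mu_d\sigma)\}\mu_d.
$$

This law satisfies Assumption 2 with constant $a/2$, and its distribution function is within $t$ of $F_d$. Apply Theorem 1 with $\boldsymbol\mu$ as the estimate and $\boldsymbol\mu'$ as the truth. Together with weak duality and Lemma 1, it gives

$$
\sum_j\mu_j'\hat\lambda_j\le v(\boldsymbol\mu')\le\sum_j\mu_j'\lambda_j^*+4\Lambda(t^2/a+t/L).
$$

Also $\sum_j\mu_j'(\hat\lambda_j-\lambda_j^*)=t\,\mu_d|f|-\mathrm{Gap}(x)$. Hence

$$
\mu_d|f|\le\mathrm{Gap}(x)/t+4\Lambda(t/a+1/L).
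$$

Take $t=(\delta(x)+1/L)/8$, or let $t\downarrow0$ if that quantity is zero. This yields $\mu_d|f|\lesssim\delta(x)+1/L$.

Comparing $\hat\psi$ and $\psi$ term by term and using (3), we get $\mathbb E|\hat\psi-\psi|\lesssim\delta_n+\zeta_n+1/L$. Both functions are bounded by $\Lambda(1+1/e_{\min})$, so $\mathbb E(\hat\psi-\psi)^2$ obeys a bound of the same order. The remainder is the sample mean of $\hat\psi-\psi$. Its mean is bounded by (8), and its variance by $\mathbb E(\hat\psi-\psi)^2/n$. ∎

**Proof of Corollary 1.** By Theorem 2, the remainder is $o_p(n^{-1/2})$. The functions $\psi$ are uniformly bounded, so the Lindeberg central limit theorem applies. Boundedness and $\|\hat\psi-\psi\|_2=o_p(1)$ give $\hat V-\mathrm{Var}(\psi)=o_p(1)$. For cross-fitting, apply Theorem 2 to each fold with the same $\psi$. ∎

**Proof of Theorem 3.** *Upper bound.* Apply Lemma A.3 to half of the sample and compute (4) on the other half, with the known propensity scores. Since $\hat\psi$ is bounded, (5) shows that the risk is at most a constant times $n^{-1/2}+\mathbb E\,\mathrm{Gap}(X)$.

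- For type I, conjugate tuples equal $(g_d)_d$ up to constants summing to zero, so the gap vanishes.
- For type II, Lemma A.1(i), Theorem 1 and Lemma 1 give $\mathrm{Gap}(x)\lesssim\delta(x)^2+\delta(x)/L$ on $\Omega_x$. Off that event the gap is bounded. Its expectation is thus $O(\epsilon_n^2+\epsilon_n/L)$.
- For type III, the bound $\mathrm{Gap}(x)\le2M\Lambda\,\delta(x)$ gives $O(\epsilon_n)$.

*Lower bound.* We take $X$ uniform throughout. In every distribution used below, each arm has at most $L+1$ outcome values.

*Step 1: the parametric term.* Since $c$ is not constant, it takes different values at the ends of some arbitrarily short axis-parallel segment. Place an affine image of $\nu_t$, with $N=1$, on this segment and give the other arms point masses. Then $\underline\theta$ is affine in $t$, with a nonzero slope that does not depend on $L$. Also $\chi^2(\nu_t\,\|\,\nu_0)\le5t^2$. Le Cam's two-point method gives $\mathcal R_n\gtrsim n^{-1/2}$, which settles type I.

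*Step 2: a submodel.* Let $c$ be of type II or III, and let $A$ be as in Lemma A.2. Choose a smooth function $0\le\phi\le1$ with compact support in $(0,1)^p$ that equals one on a set of volume at least $1-1/(16A)$. For a small constant $c_1>0$, set

$$
h=\frac1{\lceil(n/\log n)^{1/(2s+p)}\rceil},\qquad T=c_1h^s,\qquad k=\lceil4\log n\rceil.
$$

Let $N$ be the least integer for which $\ell=1/(5N)\le T/\{9A(A+1)k\}$. Then $\ell\asymp T/k\gtrsim\epsilon_n/\log n$. Take $t_0,t_1,S_0$ from Lemma A.2.

Partition $[0,1]^p$ into cubes of side $h$ with lower corners $x_i$. For $\vartheta_i\in[-2T,2T]$, let the conditional marginals be $\boldsymbol\mu^{t(x)}$, where

$$
t(x)=t_0+\sum_i\vartheta_i\,\phi\Big(\frac{x-x_i}{h}\Big).
$$

For large $n$ we have $|t(x)|\le3/10$. The Hölder constant of $t(\cdot)$ is $O(Th^{-s})=O(c_1)$, so for small $c_1$ these distributions belong to $\mathcal P_L$. Their bounds are

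$$
\underline\theta=h^p\sum_i\bar\Psi(\vartheta_i),\qquad \bar\Psi(\vartheta)=\int_{[0,1]^p}\Psi(t_0+\vartheta\phi(u))\,du.
$$

*Step 3: no polynomial approximates $\bar\Psi$.* Consider the second difference of $\bar\Psi$ with step $\ell/4$ at a point $|\vartheta|\le T$. Where $\phi(u)=1$, the integrand contributes $S(t_0+\vartheta)$. Elsewhere it contributes a second difference of $\Psi$ with a shorter step, which lies in $[0,AS_0]$ by convexity. The second difference of $\bar\Psi$ is therefore within $S_0/16$ of $S(t_0+\vartheta)$.

Suppose a polynomial of degree at most $k$ were within $S_0/64$ of $\bar\Psi$ on $[-2T,2T]$. Its second difference $Q$, also a polynomial of degree at most $k$, would be within $S_0/8$ of $S(t_0+\cdot)$ on $[-T,T]$. Lemma A.2 would then give

$$
\max_{[-T,T]}|Q|\le(A+1)S_0,\qquad Q(0)-Q(t_1-t_0)\ge S_0/4.
$$

Bernstein's inequality states that $|Q'(\vartheta)|\le k\max_{[-T,T]}|Q|/\sqrt{T^2-\vartheta^2}$. Since $|t_1-t_0|\le A\ell\le T/2$, it implies

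$$
Q(0)-Q(t_1-t_0)\le A\ell\cdot\frac{2k(A+1)S_0}{T}\le\frac{2S_0}{9},
$$

which is a contradiction.

We now use the duality between approximation and moments (Lepski et al., 1999; Cai and Low, 2011). Suppose a continuous function on a compact interval is at uniform distance at least $\eta$ from every polynomial of degree at most $k$. Then there are two probability measures on the interval, with equal moments up to order $k$, under which its means differ by at least $2\eta$. We obtain such measures $\varpi_0,\varpi_1$ on $[-2T,2T]$ with

$$
\varpi_1\bar\Psi-\varpi_0\bar\Psi\ge S_0/32.
$$

Draw the $\vartheta_i$ independently from $\varpi_0$ under one hypothesis and from $\varpi_1$ under the other.

*Step 4: the hypotheses cannot be distinguished.* Condition on all covariates and treatments. Each mixture distribution of the outcomes then factorizes across cubes. Suppose cube $i$ contains $n_i$ observations in the perturbed arm, with rescaled outcomes $Z_m$. Relative to $\vartheta_i=0$, their likelihood ratio is $\prod_m(1+\vartheta_i\phi_m\xi_m)$, where $0\le\phi_m\le1$ and

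$$
\xi_m=\frac{\mathbf 1\{Z_m=0\}}{\nu_{t_0}(\{0\})}-\frac{\mathbf 1\{Z_m=1\}}{\nu_{t_0}(\{1\})}.
$$

Under $\vartheta_i=0$, the $\xi_m$ are independent and centered, with variance at most $20$. Expand the product and integrate against $\varpi_1-\varpi_0$. Terms of degree at most $k$ cancel, and the remaining terms are orthogonal. By Cauchy–Schwarz, the total variation distance in this cube satisfies

$$
\mathrm{TV}_i^2\le\sum_{r>k}\binom{n_i}{r}(80T^2)^r.
$$

We have $\mathbb E\binom{n_i}{r}\le(nh^p)^r/r!$. For small $c_1$, we also have $80T^2nh^p\le80c_1^2\log n\le k/(2e^2)$. Using $r!\ge(r/e)^r$,

$$
\mathbb E\,\mathrm{TV}_i^2\le\sum_{r>k}(2e)^{-r}\le e^{-k}\le n^{-4}.
$$

The total variation distance between the full mixtures is therefore at most $h^{-p}n^{-2}$, which tends to zero.

*Step 5: conclusion.* Under either prior, $\mathrm{Var}(\underline\theta)\le h^p(2\Lambda T)^2\lesssim(\log n)/n$. Suppose first that $S_0\ge C_1\sqrt{(\log n)/n}$ for a large constant $C_1$. By Chebyshev's inequality, $\underline\theta$ is within $S_0/128$ of its prior mean with probability at least $7/8$. Any estimator gives a test of the two hypotheses by comparison with the midpoint of the two means. For large $n$, Step 4 shows that the two error probabilities of this test sum to at least $3/4$. Under one of the priors, the estimator must therefore err by at least $S_0/128$ with probability at least $1/4$. Hence $\mathcal R_n\gtrsim S_0$.

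If instead $S_0<C_1\sqrt{(\log n)/n}$, Step 1 gives $\mathcal R_n\gtrsim S_0/\sqrt{\log n}$. In both cases,

$$
\mathcal R_n\gtrsim n^{-1/2}+S_0/\sqrt{\log n}.
$$

Lemma A.2 and $\ell\gtrsim\epsilon_n/\log n$ give the stated lower bounds.

For the claim following Corollary 2, take $c=\mathbf 1\{y_1<y_0\}$ and let $\chi_0=\chi_1$ be increasing. Then $\Psi(t)=\max\{t,0\}$, so the type III case of Lemma A.2 and Steps 2–5 apply unchanged. Step 1 is not needed, because $S_0\gg\sqrt{(\log n)/n}$. ∎

**Proof of Corollary 2.** Apply Theorem 3. We have $\epsilon_n^2=O(n^{-1/2})$ exactly when $s\ge p/2$, and $\epsilon_n/L=O(n^{-1/2})$ exactly when $\gamma\ge p/(4s+2p)$. If either condition fails, the rate exceeds $n^{-1/2}$ by a power of $n$. The type III rate $\epsilon_n$ always does. ∎

**Proof of Theorem 4.** The bound (8) was derived pointwise in $x$, so it holds uniformly over objectives of the form $c_{\pi_n(x)}$. Also $|\underline\theta(\pi)-\underline\theta(\pi_n)|\le\Lambda/n$.

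The values $\pi_n(X_1),\dots,\pi_n(X_n)$ are determined by the $n^2$ indicators $\mathbf 1\{\pi(X_i)\ge m/n\}$, $1\le i,m\le n$. By Sauer's lemma, there are at most $(n^2+1)^V$ such patterns. The functions $\hat\psi_q$ are uniformly bounded. Symmetrization and the maximal inequality for finitely many sub-Gaussian variables give

$$
\mathbb E\sup_{\pi\in\Pi}\Big|\frac1n\sum_i\hat\psi_{\pi_n(X_i)}(O_i)-\mathbb E\,\hat\psi_{\pi_n(X)}(O)\Big|\lesssim\sqrt{\frac{V\log n}{n}}.
$$

The regret of an empirical maximizer is at most twice the uniform error of its objective. Adding the three errors proves the theorem. ∎
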